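# Online Detection of Changes in Moment-Based Projections: A Short Proof of the Null Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steland (2026) monitors the second moment of a projection in order to decide when a network should be retrained or a portfolio updated. We give a short proof of his main result, the null limit of the open-end detector for nonstationary time series of growing dimension with an estimated projection. The proof imports two textbook facts, the Doob–Burkholder inequality and the Skorokhod embedding of martingales. Inverting time makes the infinite horizon compact, so a law of large numbers for the embedding times replaces the strong approximation theory used before. The same construction yields the underlying Gaussian approximation with a rate. For triangular arrays the printed theorem omits two stability conditions on which its proof relies. We state them and show by examples that neither can be dropped. For a fixed series with positive asymptotic variance they hold automatically.

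**Keywords:** Change-point, martingale approximation, open-end monitoring, Skorokhod embedding, time inversion.

## 1 Introduction

A network with a linear output layer, like a portfolio, reduces a data vector $Y$ to a projection $v^\top Y$. Refitting $v$ is expensive, so one would like to wait until the second moment of the projection has changed. Steland (2026) treats this as an open-end monitoring problem in the sense of Chu et al. (1996) and uses the weighted CUSUM detector of Horváth et al. (2004). His Theorem 3 provides the null limit, and with it the critical values.

The original proof rests on the Gaussian coupling of Mies and Steland (2023), which combines blocking with the Wasserstein bounds of Eldan et al. (2020). It also uses a vector-valued Rosenthal inequality, a passage to almost sure approximations, and a separate treatment of late monitoring times. Sharper couplings are available (Wu and Zhou, 2011; Bonnerjee et al., 2024; Ge and Liu, 2026), but they are substantial theorems themselves. The other established route assumes a functional central limit theorem on finite horizons and a Hájek–Rényi inequality beyond them, and then takes a double limit (Kirch and Tadjuidje Kamgaing, 2015; Kirch and Weber, 2018). Both assumptions would first have to be proved for the present arrays.

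Our argument starts from the observation that the detector is a difference of two running means. Up to a small remainder, the $n$th partial sum is a martingale, hence a Brownian motion evaluated at a random time $T_n$. If $m$ is the training sample size, the variable $u=m/n$ maps the whole monitoring period into $[0,1]$. Uniform continuity then lets us replace $T_n$ by a deterministic time, provided $T_n/n$ obeys a law of large numbers. One scalar maximal inequality gives that law and also controls the estimated projection. No blocking, tightness argument or splitting of the horizon is needed.

The ingredients are classical. The martingale decomposition is due to Gordin (1969), and the martingale form of the embedding to Strassen (1967). The closest earlier work is Wu (2007), who combines martingale approximation and embedding for stationary causal processes. Our Lemmas 1 and 3 adapt his method to arrays. Invariance principles for running means on an infinite horizon go back to Müller (1968), and time inversion is a standard device in boundary crossing problems; see Robbins and Siegmund (1970). The splitting in Lemma 2 follows Steland (2026, Lemma 3). The contribution here is to combine these ideas into a short, complete proof.

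The statement itself needs a qualification. If the model does not vary with $m$, we prove it as printed, with the asymptotic variance understood to be positive. If the model varies with $m$, the printed statement is false (Examples 1 and 2). In that case we prove it under two conditions that the original proof uses tacitly, and we retain the full range of moments, dependence, dimension and sparsity.

Section 2 defines the detector. Section 3 states the assumptions and results, and Section 4 contains the proofs.

## 2 Monitoring Framework

Let $\epsilon_t$, $t\in\mathbb Z$, be i.i.d. uniform variables, and put $\boldsymbol\epsilon_t=(\epsilon_t,\epsilon_{t-1},\dots)$ and $\mathcal F_t=\sigma(\boldsymbol\epsilon_t)$. The observations are
$$Y_t=G_t(\boldsymbol\epsilon_t)\in\mathbb R^d,\qquad t\ge1,$$
and the first $m$ of them form the training sample. The dimension $d$, the maps $G_t$ and the vector $v$ may depend on $m$. With $M_t=\mathbb E\,Y_tY_t^\top$, the null hypothesis is
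$$H_0:\quad v^\top M_tv=\theta_0\quad\text{for all }t\ge1 .$$

We write $\|\cdot\|_r$ for the $L^r$ norm and $|\cdot|_r$ for the entrywise $\ell_r$ norm. Constants $C$ do not depend on $m$, on $d$, or on time and coordinate indices. Unspecified limits refer to $m\to\infty$.

Given an estimator $\hat v$ of $v$, the detector and its boundary are
$$Q(m,k)=\Big|\sum_{t=m+1}^{m+k}(\hat v^\top Y_t)^2-\frac km\sum_{t=1}^m(\hat v^\top Y_t)^2\Big|,\qquad g(m,k)=\frac{m+k}{\sqrt m}\Big(\frac k{m+k}\Big)^\gamma .$$
They are compared for $k\ge\delta m$, where $\delta>0$ and $0\le\gamma<1/2$ are fixed. The scale is estimated by $\hat\sigma$, the empirical standard deviation (with divisor $m-b+1$) of the block sums
$$b^{-1/2}\sum_{t=j+1}^{j+b}(v^\top Y_t)^2,\qquad 0\le j\le m-b. \tag{1}$$

Put
$$X_t=v^\top(Y_tY_t^\top-M_t)v,\qquad S_n=\sum_{t\le n}X_t,$$
and define $\hat X_t$ and $\hat S_n$ in the same way from $\hat v$. Further, let
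$$\bar M_n=\frac1n\sum_{t\le n}M_t,\qquad \Delta_n=\sqrt m\;\hat v^\top(\bar M_n-\bar M_m)\hat v .$$
With $n=m+k$ and $t_k=k/n=1-m/n$, rearranging the sums gives
$$\frac{Q(m,k)}{g(m,k)}=t_k^{-\gamma}\,\Big|\sqrt m\Big(\frac{\hat S_n}n-\frac{\hat S_m}m\Big)+\Delta_n\Big| . \tag{2}$$

## 3 Asymptotics

### 3.1 Assumptions

We keep the labels of Steland (2026). For a function $Z$ of the innovations, $Z^{(i)}$ denotes its value after $\epsilon_i$ has been replaced by an independent copy $\epsilon_i'$, as in Wu (2005).

**Assumption A–i.** We have $|v|_1\le C$, and there are $q>4$ and $\beta>2$ such that
$$\|Y_{tj}\|_q\le C,\qquad \|Y_{tj}-Y_{tj}^{(t-\ell)}\|_q\le C\ell^{-\beta},\qquad \ell\ge1 .$$

**Assumption A–ii.** For every $j$, $\ \sum_{t\ge2}\|G_{tj}(\boldsymbol\epsilon_0)-G_{t-1,j}(\boldsymbol\epsilon_0)\|_4\le C$.

**Assumption A–iv.** With probability tending to one, the error $e=\hat v-v$ vanishes outside a deterministic set $A$ of $s$ coordinates. Moreover, $|e|_2=O_P(\sqrt{r_d/m})$, where $\sqrt{sr_d}=O(m^\zeta)$ for some $0\le\zeta<1/2$.

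This covers sparse estimation, non-sparse estimation ($s=d$) and known $v$ ($e=0$, $\zeta=0$). We call the model *fixed* if $d$, $v$ and the $G_t$ do not depend on $m$. Then $s$ and $r_d$ are constants and $\zeta=0$.

Steland's Assumption A–iii concerns the first two moments of $Y_t$. Besides $H_0$ on the training sample, it asks that the autocovariances there be stationary up to summable errors of order $1/m$, and that the long-run covariance matrices be uniformly positive definite. Its purpose is to give the summands of the detector a common scale. Those summands are squares, however, and their scale depends on fourth moments. We therefore do not use A–iii and state the required stability directly.

**Assumption S.**

- (S1) For some $\sigma=\sigma(m)$ bounded away from zero, $\sup_{n\ge m}|\operatorname{Var}(S_n)/n-\sigma^2|\to0$.
- (S2) $\sup_{n\ge m}|\Delta_n|=o_P(1)$.

The next result relates S to the original hypotheses. Let $H_t=(v^\top G_t)^2$ and define the local long-run variance
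$$\sigma_t^2=\sum_{h\in\mathbb Z}\operatorname{Cov}\big(H_t(\boldsymbol\epsilon_0),H_t(\boldsymbol\epsilon_h)\big).$$

**Proposition 1.** *Let $H_0$, A–i, A–ii and A–iv hold.*

*(a) In a fixed model, $\sigma^2=\lim_n\operatorname{Var}(S_n)/n$ exists. If it is positive, Assumption S holds.*

*(b) In general, (S1) holds if $\sup_t|\sigma_t^2-\sigma^2|\to0$ with $\sigma$ bounded away from zero. Condition (S2) holds if $v$ is known, and also if $\sup_t|M_t-M_1|_\infty=O(m^{-1/2})$.*

Both parts of S enter the original proof. That proof standardizes the squares by local long-run variances taken to satisfy $\sup_{t\ge1}|\sigma_t^2-\sigma^2|\le C/m$. (Lemma 5 there derives such a bound from A–iii, but for the unsquared projection.) It also lets the centering cancel for $\hat v$ as it does for $v$, which amounts to dropping $\Delta_n$ from (2).

Neither step follows from the printed hypotheses. In the two examples below, the observations are independent with identity covariance matrix, and $G_t$ changes only once. Hence $H_0$ and all of A–i to A–iv hold, with A–iii in its difference form.

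**Example 1.** Let $d=1$ and $\hat v=v=1$. Let $Y_t$ be standard normal for $t\le m$ and uniform on $\{-1,1\}$ for $t>m$. Then $S_n=S_m$ for $n\ge m$, so (2) equals $t_k^{1-\gamma}|S_m|/\sqrt m$. The standardized supremum therefore tends in law to $|B(1)|$, where $B$ is a standard Brownian motion. The claimed limit (3) below is at least $|B(1)|$ and exceeds it with positive probability. Here (S2) holds and (S1) fails. If all $Y_t$ are uniform on $\{-1,1\}$, the statistic is $0/0$, so positivity of $\sigma$ must be assumed even in a fixed model.

**Example 2.** Let $d=2$, $Y_t\sim N\big((1,\mathbf 1_{t>m})^\top,I\big)$, $v=(1,0)^\top$ and $\hat v=(1,c/\sqrt m)^\top$. Then (S1) holds with $\sigma^2=6$, but $\Delta_n=(2c+c^2/\sqrt m)\,t_k$. The proof of Theorem 2 gives the limit (3) with $B(t)$ replaced by $B(t)+2ct/\sqrt6$. For large $c$, the asymptotic false alarm probability is close to one.

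### 3.2 Variance estimation

**Proposition 2.** *Let $H_0$ and A–i hold, and let $b\to\infty$ with $b=o(m)$. Then $\hat\sigma^2-\operatorname{Var}(S_m)/m=o_P(1)$. If A–iv holds and $b=o(m^{1-2\zeta})$, one may replace $v$ by $\hat v$ in (1).*

### 3.3 A sequential Gaussian approximation

Part (i) of the following theorem is all that the detector requires. Part (ii) is the counterpart of Steland (2026, Theorem 2).

**Theorem 1.** *Let A–i and A–iv hold. For each $m$, an extension of the probability space carries a standard Brownian motion $W$ with the following properties.*

*(i) If $V_n\ge0$ are deterministic and $\sup_{n\ge m}|V_n-\operatorname{Var}S_n|/n\to0$, then*
$$\sup_{n\ge m}\frac{\sqrt m}{n}\,\big|\hat S_n-W(V_n)\big|=o_P(1).$$

*(ii) Suppose also that A–ii holds and $\max_{t\le m}|\sigma_t^2-\sigma^2|\le C/m$, with $\sigma$ bounded away from zero. Put $B(x)=W(\sigma^2x)/\sigma$ and $\kappa=\max\{2/q,\,1/4,\,1/(\beta+1)\}$. Then, for every $\varepsilon>0$,*
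$$\max_{n\le m}\Big|\frac{\hat S_n}\sigma-B(n)\Big|+\max_{n\le m}\Big|\sum_{t\le n}\frac{\hat X_t}{\sigma_t}-B(n)\Big|=O_P(m^{\kappa+\varepsilon}+m^\zeta).$$

Part (i) involves no stability assumption. With $V_n=\operatorname{Var}S_n$ and identity (2), it describes the detector for every array allowed by the printed hypotheses, including those that violate S.

**Remark 1.** Steland's exponent in place of $\kappa$ is $1/2-\xi(q,\beta)$, where $\xi<1/6$ in each of the three cases of its definition. Since $1/4$ and $1/(\beta+1)$ are below $1/3$, part (ii) implies his rate whenever $2/q\le1/2-\xi$.

Otherwise that rate cannot hold for small $\varepsilon$. Take i.i.d. symmetric scalars with $\mathbb P(|Y_t|>y)=y^{-q'}$ for $y\ge1$, where $q'$ is slightly above $q$. The largest of the first $m$ increments of $S_n$ is of order $m^{2/q'}$, while that of $B(n)$ is $O_P(\sqrt{\log m})$.

### 3.4 Detector asymptotics under $H_0$

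**Theorem 2.** *Let $H_0$, A–i, A–iv and S hold. Let $\hat\sigma$ be as in Proposition 2, or any other estimator with $\hat\sigma/\sigma\to1$ in probability. Then, for every $x\in\mathbb R$,*
$$\mathbb P\Big(\sup_{k\ge\delta m}\frac{Q(m,k)}{\hat\sigma\,g(m,k)}\le x\Big)\longrightarrow\mathbb P\Big(\sup_{\delta/(1+\delta)\le t\le1}\frac{|B(t)|}{t^\gamma}\le x\Big), \tag{3}$$
*where $B$ is a standard Brownian motion.*

By Proposition 1, this contains Steland (2026, Theorem 3) for every fixed model with $\sigma>0$. It also contains it for every array with the two stability properties used in the original proof.

## 4 Proofs

Apart from elementary properties of Brownian motion and conditional expectation, we use two results.

**(M) Doob–Burkholder inequality** (Hall and Heyde, 1980, Theorems 2.2 and 2.10). For martingale differences $\xi_t$ and $r>1$,
$$\Big\|\max_{k\le n}|\xi_1+\dots+\xi_k|\Big\|_r\le C_r\Big\|\Big(\sum_{t\le n}\xi_t^2\Big)^{1/2}\Big\|_r\le C_r\,n^{\max(1/r,1/2)}\sup_t\|\xi_t\|_r .$$

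**(E) Skorokhod embedding** (Hall and Heyde, 1980, Theorem A.1). Let $D_t\in L^p$, $p\ge2$, be martingale differences. On an extension of the probability space there are a standard Brownian motion $W$ and variables $\tau_t\ge0$ such that:

- $D_1+\dots+D_n=W(\tau_1+\dots+\tau_n)$ for all $n$;
- the variables $\tau_t-D_t^2$ are martingale differences;
- $\mathbb E\,\tau_t^{p/2}\le C_p\,\mathbb E|D_t|^p$.

The cited theorem constructs a copy of $(D_t)$. Drawing $(W,\tau_1,\tau_2,\dots)$ from its conditional law given $(D_t)$ yields the form stated here.

### 4.1 Auxiliary results

For a sequence $Z_t=F_t(\boldsymbol\epsilon_t)$, write $Z\in\mathcal W(r,\alpha)$ if
$$\|Z_t\|_r\le C,\qquad \|Z_t-Z_t^{(t-\ell)}\|_r\le C(1+\ell)^{-\alpha},\qquad \ell\ge0 .$$
By Minkowski's inequality, this property is preserved by centering and by linear combinations whose coefficients have bounded $\ell_1$ norm. By Hölder's inequality, the product of two members lies in $\mathcal W(r/2,\alpha)$. Put $p=\min(q/2,4)\in(2,4]$. Then A–i gives
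$$X\in\mathcal W(p,\beta),\qquad Z^{jk}\in\mathcal W(p,\beta),\quad\text{where }Z_t^{jk}=Y_{tj}Y_{tk}-\mathbb E\,Y_{tj}Y_{tk}. \tag{4}$$

Let $P_i=\mathbb E(\cdot\mid\mathcal F_i)-\mathbb E(\cdot\mid\mathcal F_{i-1})$. Then $P_iZ_t=\mathbb E(Z_t-Z_t^{(i)}\mid\mathcal F_i)$, and $\bigcap_i\mathcal F_i$ is trivial. For $Z\in\mathcal W(r,\alpha)$ we therefore have
$$Z_t-\mathbb EZ_t=\sum_{\ell\ge0}P_{t-\ell}Z_t,\qquad\|P_{t-\ell}Z_t\|_r\le C(1+\ell)^{-\alpha}, \tag{5}$$
where the series converges almost surely and in $L^r$.

Finally, put $w_n=\min(1,m/n)$ and define, for a real sequence $z$,
$$N_m(z)=\sup_{n\ge1}w_n|z_1+\dots+z_n| .$$

**Lemma 1.** *Let $1<r\le2$. If $Z$ is a martingale difference sequence bounded in $L^r$, or if $Z\in\mathcal W(r,\alpha)$ with $\alpha>1$, then $\|N_m(Z-\mathbb EZ)\|_r\le Cm^{1/r}$.*

**Proof of Lemma 1.** We have $N_m(z)\le\sum_{i\ge0}2^{1-i}\max_{n\le2^im}|z_1+\dots+z_n|$. For martingale differences, (M) and $r>1$ thus give
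$$\|N_m(Z)\|_r\le C\,m^{1/r}\sup_t\|Z_t\|_r .$$
In the second case, apply this bound to the martingale differences $(P_{t-\ell}Z_t)_{t\ge1}$ and sum over $\ell$, using (5). $\square$

In particular, $\operatorname{Var}S_n\le Cn$, since the lemma holds with any positive integer in place of $m$.

**Lemma 2.** *Let A–i and A–iv hold. Let $N$ be a measurable seminorm on sequences, with the value $\infty$ allowed, such that $\|N(Z^{jk})\|_2\le c_m$ for all $j,k$. Then $N(\hat X-X)=O_P(c_m\,m^{\zeta-1/2})$.*

**Proof of Lemma 2.** By symmetry, $\hat X-X=\sum_{j,k}e_j(2v_k+e_k)Z^{jk}$. Put $a_{jk}=N(Z^{jk})$. When $e$ vanishes outside $A$, the Cauchy–Schwarz inequality gives
$$N(\hat X-X)\le2|e|_2\sum_k|v_k|\Big(\sum_{j\in A}a_{jk}^2\Big)^{1/2}+|e|_2^2\Big(\sum_{j,k\in A}a_{jk}^2\Big)^{1/2}.$$
The two square roots have expectations at most $\sqrt s\,c_m$ and $s\,c_m$. It remains to note that $|v|_1\le C$ and $\sqrt s\,|e|_2=O_P(m^{\zeta-1/2})=o_P(1)$. $\square$

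**Lemma 3.** *Under A–i and A–iv there are, on an extension, a standard Brownian motion $W$ and random times $T_n\ge0$ such that*
$$\sup_nw_n|\hat S_n-W(T_n)|=O_P(m^{1/p}+m^\zeta),\qquad\sup_nw_n|T_n-\operatorname{Var}S_n|=O_P(m^{2/p}).$$

**Proof of Lemma 3.** For $t\ge0$ let $R_t=\sum_{j\ge1}\mathbb E(X_{t+j}\mid\mathcal F_t)$. By (5), the $j$th term has $L^p$ norm at most $Cj^{1-\beta}$. Since $\beta>2$, it follows that $\|R_t\|_p\le C$. Replacing $\epsilon_{t-\ell}$ commutes with integrating out $\epsilon_{t+1},\epsilon_{t+2},\dots$, so
$$\|R_t-R_t^{(t-\ell)}\|_p\le\sum_{j\ge1}\|X_{t+j}-X_{t+j}^{(t-\ell)}\|_p\le C(1+\ell)^{1-\beta}.$$
Put $D_t=X_t+R_t-R_{t-1}$. Then $D\in\mathcal W(p,\beta-1)$, and hence $D^2\in\mathcal W(p/2,\beta-1)$. Moreover, $\mathbb E(X_t+R_t\mid\mathcal F_{t-1})=R_{t-1}$, so the $D_t$ are martingale differences. Apply (E) and put $T_n=\tau_1+\dots+\tau_n$. This gives
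$$S_n=\sum_{t\le n}D_t+R_0-R_n=W(T_n)+R_0-R_n. \tag{6}$$

For the first assertion, observe that
$$\mathbb E\sup_nw_n^p|R_0-R_n|^p\le C\sum_nw_n^p\le Cm .$$
Also, $N_m(\hat X-X)=O_P(m^\zeta)$ by Lemma 2, because (4) and Lemma 1 allow $c_m=C\sqrt m$.

For the second assertion, write
$$T_n-\sum_{t\le n}\mathbb ED_t^2=\sum_{t\le n}(\tau_t-D_t^2)+\sum_{t\le n}(D_t^2-\mathbb ED_t^2).$$
Lemma 1 with $r=p/2$ applies to both sums on the right and bounds their weighted suprema by $O_P(m^{2/p})$. By (6) and orthogonality, $\|S_n\|_2$ differs from $(\sum_{t\le n}\mathbb ED_t^2)^{1/2}$ by at most $C$. Therefore
$$\Big|\operatorname{Var}S_n-\sum_{t\le n}\mathbb ED_t^2\Big|\le C\sqrt n. \tag{7}$$
Since $w_n\sqrt n\le\sqrt m\le m^{2/p}$, the assertion follows. $\square$

### 4.2 The null limit

**Proof of Theorem 1(i).** Let $W_1(x)=W(mx)/\sqrt m$, which is again a standard Brownian motion. Define
$$\phi(a,u)=u\,W_1(a/u)\quad\text{for }0<u\le1,\qquad\phi(a,0)=0 .$$
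Since $W_1(x)/x\to0$ as $x\to\infty$, the field $\phi$ is almost surely continuous on $[0,\infty)\times[0,1]$. Its law does not depend on $m$, and
$$\frac{\sqrt m}n\,W(x)=\phi\Big(\frac xn,\frac mn\Big).$$

For large $m$ we have $V_n/n\le C$ for all $n\ge m$. By Lemma 3, $\sup_{n\ge m}|T_n-V_n|/n=o_P(1)$. Uniform continuity of $\phi$ on $[0,C+1]\times[0,1]$ now gives
$$\sup_{n\ge m}\frac{\sqrt m}n\,|W(T_n)-W(V_n)|=o_P(1).$$
Finally, $\sqrt m/n=w_n/\sqrt m$ for $n\ge m$, and $\max(1/p,\zeta)<1/2$. The first bound of Lemma 3 thus allows us to replace $W(T_n)$ by $\hat S_n$. $\square$

**Proof of Theorem 2.** By scaling and time inversion, $\widetilde W(u)=\phi(\sigma^2,u)/\sigma$ is a standard Brownian motion on $[0,1]$. So is $B(t)=\widetilde W(1-t)-\widetilde W(1)$. By (S1), Theorem 1(i) applies with $V_n=\sigma^2n$ and yields
$$\sup_{n\ge m}\Big|\frac{\sqrt m\,\hat S_n}{\sigma n}-\widetilde W\Big(\frac mn\Big)\Big|=o_P(1).$$
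The points $t_k$, $k\ge\delta m$, lie in $I=[\delta/(1+\delta),1]$, and every point of $I$ is within $1/m$ of one of them. From (2), (S2) and the continuity of $B$ we obtain
$$\sup_{k\ge\delta m}\frac{Q(m,k)}{\sigma\,g(m,k)}=\sup_{k\ge\delta m}\frac{|B(t_k)|}{t_k^\gamma}+o_P(1)=\sup_{t\in I}\frac{|B(t)|}{t^\gamma}+o_P(1).$$
Slutsky's lemma replaces $\sigma$ by $\hat\sigma$.

Convergence holds at every $x$ because the limit has no atoms. Indeed, condition on the bridge $B(t)-tB(1)$, which is independent of $B(1)$. The limit is then the maximum of a strictly increasing and a strictly decreasing function of $B(1)$. It equals $x$ for at most two values of $B(1)$. $\square$

### 4.3 Stability, variance estimation and rates

**Proof of Proposition 1.** For $h\ge0$ let $c_{ij}(h)=\operatorname{Cov}(H_i(\boldsymbol\epsilon_0),H_j(\boldsymbol\epsilon_h))$. As in Mies (2024, Proposition 1), orthogonality of the projections in (5) gives
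$$|c_{ij}(h)|\le C\sum_{\ell\ge0}(1+\ell)^{-\beta}(1+\ell+h)^{-\beta}\le C(1+h)^{-\beta}.$$
Put $\eta_t=\|H_t(\boldsymbol\epsilon_0)-H_{t-1}(\boldsymbol\epsilon_0)\|_2$. By A–i, A–ii and Hölder's inequality, $\sum_t\eta_t\le C$. Moreover,
$$|c_{t,t+h}(h)-c_{tt}(h)|\le C(\eta_{t+1}+\dots+\eta_{t+h}).$$
Summing this over $t$ gives at most $Ch$, and the at most $h$ unmatched terms below contribute at most $Ch$. Hence
$$\begin{aligned}\Big|\operatorname{Var}S_n-\sum_{t\le n}\sigma_t^2\Big|&\le2\sum_{h\ge1}\Big|\sum_{t\le n-h}c_{t,t+h}(h)-\sum_{t\le n}c_{tt}(h)\Big|\\&\le C\sum_{h\ge1}\min(h,\,nh^{-\beta})\le Cn^{2/(\beta+1)}.\end{aligned} \tag{8}$$
This bound uses only A–i and A–ii, and it proves (S1) in part (b).

In a fixed model, $H_t(\boldsymbol\epsilon_0)$ converges in $L^2$. Then $\sigma_t^2$ converges by dominated convergence, and by (8) the ratio $\operatorname{Var}(S_n)/n$ has the same limit. This proves (S1) in part (a).

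Under $H_0$ we have $\Delta_n=\sqrt m\,e^\top(\bar M_n-\bar M_m)(2v+e)$, which vanishes if $v$ is known. Otherwise $|e|_1=O_P(m^{\zeta-1/2})$ by A–iv, so
$$\sup_{n\ge m}|\Delta_n|\le O_P(m^\zeta)\,\sup_{n\ge m}|\bar M_n-\bar M_m|_\infty .$$
This gives (S2) in part (b). In a fixed model $\zeta=0$ and $M_t$ converges by A–ii, which gives (S2) in part (a). $\square$

**Proof of Proposition 2.** With $D_t$ and $R_t$ from the proof of Lemma 3, put
$$U_j=b^{-1/2}\sum_{t=j+1}^{j+b}D_t,\qquad K_j=b^{-1}\sum_{t=j+1}^{j+b}D_t^2 .$$
Write $\operatorname{ave}$ for the average over $0\le j\le m-b$. Under $H_0$, the block sum (1) equals $\sqrt b\,\theta_0+U_j+b^{-1/2}(R_j-R_{j+b})$. The empirical standard deviation is a seminorm that vanishes on constants and is bounded by the root mean square. Hence
$$\hat\sigma=\big(\operatorname{ave}U_j^2-(\operatorname{ave}U_j)^2\big)^{1/2}+O_P(b^{-1/2}).$$

Both $U_j$ and $U_j^2-K_j$ are $\mathcal F_{j+b}$-measurable and have conditional mean zero given $\mathcal F_j$. By (M), they are bounded in $L^{p/2}$. They are thus martingale differences along each of the $b$ residue classes of $j$ modulo $b$. Applying (M) to each class shows that both averages are $O_P((m/b)^{2/p-1})=o_P(1)$.

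In $\operatorname{ave}K_j$, all but at most $2b$ of the variables $D_t^2$, $t\le m$, have weight $1/(m-b+1)$, and the others have smaller weight. By Lemma 1 and (7),
$$\operatorname{ave}K_j=\frac1m\sum_{t\le m}D_t^2+O_P(b/m)=\frac{\operatorname{Var}S_m}m+o_P(1).$$
This proves the first claim.

For the second, regard $\hat\sigma$ as a seminorm $N$ of the input sequence. Then $N(z)\le\sqrt b\max_{t\le m}|z_t|$. Also $\|N(Z^{jk})\|_2\le C$, by Lemma 1 applied to each block with $b$ in place of $m$. Now
$$(\hat v^\top Y_t)^2-(v^\top Y_t)^2=(\hat X_t-X_t)+e^\top M_t(2v+e),$$
and the last term is $O_P(m^{\zeta-1/2})$ uniformly in $t$. By Lemma 2, using $\hat v$ changes $\hat\sigma$ by $O_P(\sqrt b\,m^{\zeta-1/2})=o_P(1)$. $\square$

**Proof of Theorem 1(ii).** Lemma 3 and (8) give $\max_{n\le m}|T_n-\sigma^2n|=O_P(m^{2\kappa})$, where $2\kappa<1$. On bounded intervals, $W_1$ is Hölder continuous of every order $a<1/2$, with a constant whose law does not depend on $m$. Hence
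$$\max_{n\le m}|W(T_n)-W(\sigma^2n)|=O_P\big(m^{1/2+a(2\kappa-1)}\big).$$
This is $O_P(m^{\kappa+\varepsilon})$ for $a$ close to $1/2$. Since $1/p\le\kappa$, Lemma 3 now bounds the first maximum in the theorem.

For the second maximum, note that $|1/\sigma_t-1/\sigma|\le C/m$ for $t\le m$ and large $m$. Lemma 2 with $N(z)=\sum_{t\le m}|z_t|$ shows that $\sum_{t\le m}|\hat X_t|=O_P(m)$. The two maxima therefore differ by $O_P(1)$. $\square$

## References

Bonnerjee, S., Karmakar, S. and Wu, W. B. (2024). Gaussian approximation for non-stationary time series with optimal rate and explicit construction. *Ann. Statist.* 52, 2293–2317.

Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. *Econometrica* 64, 1045–1065.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48, 2494–2524.

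Ge, M. and Liu, Y. (2026). Time-uniform dependent central limit theory. arXiv:2610.29288.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Horváth, L., Hušková, M., Kokoszka, P. and Steinebach, J. (2004). Monitoring changes in linear models. *J. Statist. Plann. Inference* 126, 225–251.

Kirch, C. and Tadjuidje Kamgaing, J. (2015). On the use of estimating functions in monitoring time series for change points. *J. Statist. Plann. Inference* 161, 25–49.

Kirch, C. and Weber, S. (2018). Modified sequential change point procedures based on estimating functions. *Electron. J. Stat.* 12, 1579–1613.

Mies, F. (2024). Strong Gaussian approximations with random multipliers. arXiv:2412.14346.

Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli* 29, 3114–3140.

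Müller, D. W. (1968). Verteilungs-Invarianzprinzipien für das starke Gesetz der großen Zahl. *Z. Wahrsch. Verw. Gebiete* 10, 173–192.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41, 1410–1429.

Steland, A. (2026). Online detection of changes in moment-based projections: when to retrain deep learners or update portfolios? *J. Mach. Learn. Res.* 27. arXiv:2302.07198.

Strassen, V. (1967). Almost sure behavior of sums of independent random variables and martingales. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* II, Part 1, 315–343.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Wu, W. B. (2007). Strong invariance principles for dependent random variables. *Ann. Probab.* 35, 2294–2320.

Wu, W. B. and Zhou, Z. (2011). Gaussian approximations for non-stationary multiple time series. *Statist. Sinica* 21, 1397–1413.
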